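# Minimax Regret for KL-Regularized Reinforcement Learning with Linear Function Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

KL regularization replaces $\sqrt T$-type regret by polylogarithmic regret. For $K$-armed bandits with regularization intensity $\eta^{-1}$, Ji et al. (2026) identified the rate $\tilde\Theta(\eta K)$. With function approximation and unknown dynamics, the available bounds multiply an eluder dimension by a metric entropy, and they are at least quadratic in the dimension of a linear Markov decision process (MDP).

We prove that the minimax expected regret of $d$-dimensional linear MDPs with horizon $H$ is $\tilde\Theta(\eta dH^3)$. The upper bound holds for every $\eta\ge1/H$ and every number of episodes $T$. It has no burn-in term and does not depend on the reference policy or on the numbers of states and actions. The lower bound matches it whenever $\eta dH^3$ is below the unregularized rate $\min\{d\sqrt{H^3T},HT\}$.

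The algorithm is an on-policy natural policy gradient method that runs in polynomial time. Its guarantee extends to every convex class containing the rewards and one-step conditional expectations, with the eluder dimension in place of $d$ and no covering number.

## 1 Introduction

Reward minus $\eta^{-1}$ times the KL divergence from a reference policy is the objective of maximum-entropy reinforcement learning (RL) and of language model fine-tuning (Haarnoja et al., 2018; Ouyang et al., 2022). Zhao et al. (2025b) showed that optimism attains logarithmic regret for it. Their bounds are proportional to $\eta\,d_E\log N$, where $d_E$ is an eluder dimension and $N$ is a covering number.

For $K$ arms this product is of order $\eta K^2$. Ji et al. (2026) reduced it to $\eta K$, proved a nearly matching lower bound, and asked for comparable results under function approximation. Their upper bound uses a separate confidence interval for each arm. Once actions share parameters, the usual confidence radius grows with the dimension. Unknown transitions add a second difficulty, because the regression targets then depend on the data. The following question has therefore remained open.

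> *What is the minimax regret of KL-regularized RL when the learner must both generalize across states and explore unknown dynamics?*

Without regularization, linear MDPs have minimax regret $\tilde\Theta(\sqrt{d^2H^3T})$ for large $T$ (He et al., 2023; Agarwal et al., 2023). In multi-armed bandits, regularization turns $\sqrt{KT}$ into $\eta K$. The same substitution would predict $\eta d^2H^3$ here. We show that the answer is smaller by a factor of $d$.

- We give an algorithm with expected regret $\tilde O(\eta dH^3)$ in linear MDPs. For convex value-closed classes its regret is $\tilde O(\eta d_EH^3)$, so the metric entropy disappears.
- We prove a lower bound $\Omega(\eta dH^3)$ for all $T\ge\max\{\eta^2H^3,\eta dH^2\}$. It grows like $\eta dH^3\log T$ as $T\to\infty$. This determines the dependence on $\eta$, $d$ and $H$ simultaneously.
- With $A$ actions and a different batch schedule, the algorithm has regret $\tilde O(\sqrt{dH^4T\log A})$ however large $\eta$ is. Under weak regularization this is optimal up to $\sqrt H$ and logarithmic factors.

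| Type | Work | Setting | Regret or sample complexity | Matching lower bound? |
|---|---|---|---|---|
| Upper | Tiapkin et al. (2023, 2024) | Linear MDP, pure exploration | $\tilde O(\eta d^2H^5/\epsilon)$ | No |
| Upper | Zhao et al. (2025b) | Bellman-complete class | $\tilde O(\eta d_EH^4\log N)$ | No |
| Upper | Ji et al. (2026) | $K$-armed bandit | $\tilde O(\eta K)$ | Yes |
| Upper | **This work** | Linear MDP | $\tilde O(\eta dH^3)$ | Yes |
| Upper | **This work** | Convex value-closed class | $\tilde O(\eta d_EH^3)$ | For linear classes |
| Lower | **This work** | Linear MDP, large $T$ | $\Omega(\eta dH^3\log T)$ | N/A |

*Table 1. All bounds are scaled to rewards in $[0,1]$ per step. The target accuracy is $\epsilon$. The number $N$ covers both values and bonuses, so $\log N\gtrsim d$ in linear MDPs. The earlier upper bounds hold with high probability, and ours hold in expectation.*

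**Notation.** We write $[n]=\{1,\dots,n\}$, and $[z]_{[a,b]}$ is $z$ clipped to $[a,b]$. For a distribution $\pi$ and a function $g$, the mean and variance are $\pi g$ and $\mathrm{Var}_\pi g$. For a policy these are taken over the action at the state and step under discussion. The symbols $\lesssim$, $O$ and $\Omega$ hide absolute constants, and a tilde also hides powers of $\log(2T)$.

## 2 Related Work

**RL with KL regularization.** Tiapkin et al. (2023, 2024) obtained $1/\epsilon$ rates for pure exploration in MDPs, and Zhao et al. (2025a) did so for contextual bandits under coverage. The logarithmic regret of Zhao et al. (2025b) has been studied under misspecification (Hong et al., 2026) and for greedy sampling in contextual bandits (Wang et al., 2026). Liu (2026) found the optimal sample complexity of discounted tabular MDPs with a generative model, which is also cubic in the horizon. That work leaves exploration and function approximation open.

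**Policy optimization with exploration.** The closest algorithm is Optimistic NPG (Liu et al., 2023). It uses fresh on-policy batches, splits them across the $H$ steps, and needs $\tilde O(d^2H^6/\epsilon^3)$ episodes for the unregularized objective. We take the idea of fresh batches from it.

Several other ingredients have precedents:

- The update is the regularized natural policy gradient step (Cen et al., 2022).
- Bonuses proportional to a variance appear in Luo et al. (2021) and O'Donoghue (2021).
- Optimistic termination at uncertain pairs goes back to Brafman and Tennenholtz (2002). Cassel and Rosenberg (2024) use a smooth version.
- Our regression weights are minimax linear weights in the spirit of Donoho (1994). We bound them by a leave-one-out argument, as in Forster and Warmuth (2002).

The main new ingredient is a nonlinear critic that lets one batch serve all $H$ steps, with a step size independent of $H$.

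## 3 Problem Setup

An episodic MDP has a countable state space $\mathcal S$, a set $\mathcal A$ of $2\le A<\infty$ actions, and a horizon $H$. Put $\mathcal X=\mathcal S\times\mathcal A$. Each episode starts from $s_1\sim\mu$. At $x_h=(s_h,a_h)$ the learner observes a reward $\tilde r_h\in[0,1]$ with mean $r_h(x_h)$ and a state $s_{h+1}\sim P_h(\cdot\mid x_h)$. Their joint law depends on the past only through $(h,x_h)$. The learner does not know $\mu$, $r$ or $P$.

A Markov reference policy $\pi^{\rm ref}$ with full support is given. For a policy $\pi$, which may depend on the history within an episode, define
$$
J(\pi)=\mathbb E^\pi\sum_{h=1}^H\Big[r_h(x_h)-\eta^{-1}\mathrm{KL}\big(\pi_h\,\|\,\pi_h^{\rm ref}(\cdot\mid s_h)\big)\Big].
$$
Let $\pi^*$ maximize $J$. If the learner executes $\pi^{(t)}$ in episode $t$, then
$$
\mathrm{Regret}(T)=\sum_{t=1}^T\big[J(\pi^*)-J(\pi^{(t)})\big].
$$

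We work with normalized losses. Set
$$
\lambda=\eta H,\qquad \ell_h=(1-r_h)/H,\qquad \tilde\ell_h=(1-\tilde r_h)/H .
$$
The soft Bellman equations (Geist et al., 2019) are $V^*_{H+1}=0$ and
$$
Q_h^*=\ell_h+P_hV_{h+1}^*,\qquad V_h^*=-\lambda^{-1}\log\big(\pi_h^{\rm ref}e^{-\lambda Q_h^*}\big).
$$
They give $\pi_h^*(a\mid s)=\pi_h^{\rm ref}(a\mid s)e^{\lambda(V_h^*(s)-Q_h^*(s,a))}$ and $0\le V_h^*,Q_h^*\le(H-h+1)/H$. Telescoping them yields
$$
J(\pi^*)-J(\pi)=\eta^{-1}\,\mathbb E^\pi\sum_{h=1}^H\mathrm{KL}\big(\pi_h\,\|\,\pi_h^*(\cdot\mid s_h)\big).\tag{1}
$$
We assume $\eta\ge1/H$ throughout. For smaller $\eta$, the optimal policy is within a factor $e$ of the reference at every state.

**Assumption 3.1 (Value closedness; cf. Wang et al., 2020).** The learner knows a class $\mathcal F$ of functions $\mathcal X\to[-1,1]$ that contains $r_h$ and $P_hV$ for every $h\in[H]$ and every $V:\mathcal S\to[0,1]$.

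In particular, $\mathcal F$ contains the constants $0$ and $1$. The MDP is *linear of dimension $d$* if the assumption holds with $\mathcal F\subset\{\theta^\top\phi:\theta\in\mathbb R^d\}$ for a known map $\phi:\mathcal X\to\mathbb R^d$. This includes the model of Jin et al. (2020) and needs no norm conditions.

**Definition 3.2 (Leverage).** For a list $X=(x_1,\dots,x_n)$ and a point $x$, let
$$
u(x\mid X)=\min_{w\in\mathbb R^n}\Big\{\sup_{g\in\mathcal F}\Big|g(x)-\sum_iw_ig(x_i)\Big|+\|w\|_2^2\Big\},\tag{2}
$$
and let $w(x\mid X)$ be the minimizer. Let $d_{\mathcal F}$ be the supremum of $\sum_iu(x_i\mid X_{-i})$ over lists of length at most $T+1$, where $X_{-i}$ omits the $i$th entry.

Taking $w=0$ shows that $u\le1$. Lists of length one show that $d_{\mathcal F}\ge1$.

**Lemma 3.3.** *(a) In a linear MDP, $d_{\mathcal F}\le2d$.*

*(b) If $\mathcal F$ is convex, then $d_{\mathcal F}\le d_E+1$, where*
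$$
d_E=\sup_{x_1,\dots,x_{T+1}}\sum_{t}\min\Big\{1,\ \sup_{g\in\mathcal F-\mathcal F}\frac{g(x_t)^2}{T^{-1}+\sum_{i<t}g(x_i)^2}\Big\}
$$
*is the eluder dimension used by Zhao et al. (2025b), with regularization parameter $1/T$.*

## 4 Algorithm and Regret Analysis

### 4.1 Algorithm Description

The parameters are
$$
M=\max\{100,\lceil8\log T\rceil\},\qquad \alpha=10^{-5}M^{-3},\qquad \gamma=\alpha/\lambda .
$$
We use three scalar functions:
$$
\psi(z)=\log(1+e^z),\qquad \chi(z)=8Mz-\log\cosh z,\qquad \omega(z)=\Big[\frac{9M-z}{8M}\Big]_{[0,1]} .
$$

For a Markov policy $\pi$, define its log-ratio, its KL cost, and its accumulated KL cost along a trajectory:
$$
\rho_h=\lambda^{-1}\log\frac{\pi_h}{\pi_h^{\rm ref}},\qquad \kappa_h=\pi_h\rho_h\ge0,\qquad C_{h,j}=\sum_{i=h}^j\kappa_i(s_i).
$$
The *capped policy* $\pi^\circ$ follows $\pi$ at step $h$ if $C_{1,h}\le18M$, and follows $\pi^{\rm ref}$ otherwise. An episode is *active* at step $h$ if $C_{1,h}\le9M$.

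Given functions $p_h:\mathcal X\to[0,1]$, define two returns:
$$
Y_h=\min\Big\{M,\sum_{j=h}^H\big(\kappa_j(s_j)+\tilde\ell_j\big)\Big\},\qquad
Z_h=\sum_{j=h}^H\omega(C_{h,j})\,p_j(x_j)\prod_{i=h}^{j-1}\big(1-p_i(x_i)\big),
$$
with $Y_{H+1}=Z_{H+1}=0$. The first is a truncated regularized loss and does not involve $p$. For the second, regard $p_j(x_j)$ as the probability of a fictitious termination. Then $Z_h\in[0,1]$ is the probability of terminating before much KL cost accumulates.

**Algorithm 1: KL-regularized optimistic natural policy gradient**

*Input:* a schedule $\nu_1,\nu_2,\ldots\in[1,T]$.

Initialize $\pi_h(a\mid s)\propto\min\{1,e^\lambda\pi_h^{\rm ref}(a\mid s)\}$. For batches $k=1,2,\dots$, repeat the following steps until $T$ episodes have been played.

1. **Collect.** Run $\pi^\circ$ for $2M$ blocks of $n=\lfloor\nu_k\rfloor$ episodes. The first $M$ are *pilot blocks* and the others are *main blocks*. Let $X_h^b$ list the pairs $x_h$ of the episodes of block $b$ that are active at $h$. For a return $\xi$ with values $\xi^{(i)}$ on those episodes, put
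$$
u_h^b(x)=u(x\mid X_h^b),\qquad \mathsf R_h^b[\xi](x)=\sum_iw_i(x\mid X_h^b)\,\xi^{(i)}.
$$

2. **Set termination probabilities.** Let $\bar u_h=\max_{b\le M}u_h^b$ and
$$
L_h^0=\big[\mathsf R_h^1[\tilde\ell_h+Y_{h+1}]\big]_{[0,M+1]},\qquad g_h=\rho_h+L_h^0-\pi_h(\rho_h+L_h^0),
$$
$$
p_h=\min\{1,\ 16M^2\bar u_h+12\alpha g_h^2\}.
$$

3. **Evaluate.** For each $(h,x)$, let $b$ be the first main block minimizing $u_h^b(x)$. Put $\hat L_h(x)=\mathsf R_h^b[\tilde\ell_h+Y_{h+1}](x)$ and $\hat B_h(x)=\mathsf R_h^b[Z_{h+1}](x)$. The critic is
$$
f_h=\min\Big\{3M,\ \log\Big(1+(1-p_h)\,e^{M+\hat L_h-\chi(\hat B_h)}\Big)\Big\}.
$$

4. **Update.** Replace $\pi$ by $\pi^+$, where
$$
\pi_h^+(a\mid s)\propto\pi_h(a\mid s)\,e^{-\alpha(\rho_h+f_h)(s,a)}.
$$

### 4.2 Theoretical Guarantee

**Theorem 4.1.** *Suppose Assumption 3.1 holds, $\eta\ge1/H$ and $T\ge1$. Algorithm 1 satisfies the following bounds.*

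- *High regularization. With $\nu_k=\min\{T,(1+\gamma)^{k-1}\}$,*
$$
\mathbb E\,\mathrm{Regret}(T)\lesssim\eta\,d_{\mathcal F}H^3\log^{10}(2T).
$$
- *Low regularization. Given $\bar d\ge d_{\mathcal F}$, with the constant schedule $\nu_k=\big[\sqrt{\bar dT/\log A}\big]_{[1,T]}$,*
$$
\mathbb E\,\mathrm{Regret}(T)\lesssim\sqrt{\bar dH^4T\log A}\,\log^6(2T).
$$

By Lemma 3.3, the first bound is $\tilde O(\eta dH^3)$ for linear MDPs and $\tilde O(\eta d_EH^3)$ for convex classes. Outside the linear case, our assumptions are stronger than those of Zhao et al. (2025b), who need neither convexity nor closedness under all bounded $V$.

**Remark 4.2 (Computation).** In a linear MDP, (2) can be replaced by least squares. Take the minimum-norm solution of $\sum_iw_i\phi(x_i)=\phi(x)$ and set $u=\|w\|_2^2$. If there is no solution of norm at most one, set $w=0$ and $u=1$. All proofs apply unchanged. Evaluating the current policy at a state only requires evaluating the earlier critics at that state, in order. The running time is therefore polynomial in $d$, $H$, $T$ and $A$.

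**Remark 4.3 (Unregularized regret).** With a uniform reference and $\eta=TA$, the ordinary regret exceeds the regularized regret by at most $H$. The second bound therefore also holds for ordinary regret.

### 4.3 Proof Sketch of Theorem 4.1

Call $\pi$ *admissible* if $\pi_h\propto\pi_h^{\rm ref}e^{-\lambda\bar f_h}$ for some $\bar f_h:\mathcal X\to[0,3M]$. The potential is the trajectory divergence
$$
D(\pi)=\mathbb E^{\pi^*}\sum_{h=1}^H\log\frac{\pi_h^*(a_h\mid s_h)}{\pi_h(a_h\mid s_h)}\ge0 .
$$

**Proposition 4.4.** *If $\pi$ is admissible and $1\le n\le T$, then one batch satisfies*
$$
J(\pi^*)-J(\pi^\circ)\le\frac{76MH}{\alpha}\Big[(1-\gamma)D(\pi)-\mathbb ED(\pi^+)\Big]+O\Big(\frac{M^5H^2d_{\mathcal F}}n\Big).
$$

Apart from a telescoping term, each batch thus costs $\tilde O(H^2d_{\mathcal F})$, whatever its size. The contraction lets the batches grow by a factor $1+\gamma$, so only $\tilde O(\eta H)$ are needed. Three ideas give the proposition.

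**Optimism in expectation.** The change in $D$ is an average over trajectories of $\pi^*$, which do not depend on the data. It suffices to control the expectation of the critic at each fixed pair, so no union bound is needed. The centered noise then enters only at second order. A bonus proportional to the leverage $u$, in place of $\sqrt u$, pays for it. The on-policy mean of $u$ on active episodes is at most $d_{\mathcal F}/n$.

**One batch for all steps.** We regress Monte Carlo returns, whose definitions do not depend on the main blocks. This avoids splitting the data $H$ ways. Additive bonuses could make those returns as large as $H$, so we use termination probabilities instead. Termination gives little extra optimism when it is already likely to occur later. The link $\psi$ is almost flat there and suppresses the noise. Because $\psi$ is convex and $1$-Lipschitz, it also preserves the Bellman inequality.

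**A step size independent of $H$.** The softmax update loses $\alpha$ times the variance of the advantage at each state, and this loss is summed along $\pi^*$. The term $\alpha g_h^2$ in $p_h$ compensates for it. Its price is the same variance summed along the *current* policy, which is bounded by that policy's own suboptimality times $\mathrm{poly}(M)$. The compensation adds variance of its own, and the strict concavity of $\chi$ pays for that.

The full proof is in Appendix A.

## 5 Lower Bounds

In this section $H\ge3$, $d\ge8$, and $m$ is an integer with $1\le m\le d/2$. The hard instances are linear MDPs of dimension $d$ with $2^m$ actions, known rewards and a uniform reference.

**Theorem 5.1 (Low-regularization regime).** *If $T\ge mdH$ and $\eta\ge\sqrt{mT/(dH^3)}$, every algorithm has expected regret $\Omega(\sqrt{mdH^3T})$ on some instance.*

**Theorem 5.2 (High-regularization regime).** *If $m\le\eta H$, every algorithm has, on some instance,*
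$$
\mathbb E\,\mathrm{Regret}(T)\gtrsim\eta dH^3\log\Big(1+\frac{mT}{\eta^2dH^3}\Big).
$$

Taking $m=\lfloor\min\{d/2,\eta H\}\rfloor$ and using Theorem 4.1 gives the main result.

**Corollary 5.3 (Minimax regret).** *Let $\eta\ge1/H$ and $T\ge\max\{\eta^2H^3,\eta dH^2\}$. Over linear MDPs of dimension $d$ and horizon $H$, with arbitrary finite action sets and reference policies,*
$$
\eta dH^3\ \lesssim\ \inf_{\rm Alg}\ \sup_{\rm instances}\ \mathbb E\,\mathrm{Regret}(T)\ \lesssim\ \eta dH^3\log^{10}(2T).
$$

The condition on $T$ is equivalent to $\eta dH^3\le\min\{d\sqrt{H^3T},HT\}$. For $\eta\ge1/H$, the corollary therefore covers the whole range in which the fast rate improves on the unregularized one. Two actions suffice for the lower bound once $T\ge\eta^2dH^3$.

**Remark 5.4 (Sample complexity).** After $\tilde O(\eta dH^3/\epsilon)$ episodes, the policy of a uniformly chosen episode has expected suboptimality at most $\epsilon$. Inequality (13) shows that $\Omega(\eta dH^3/\epsilon)$ episodes are necessary when $\epsilon\le c\min\{d/\eta,H\}$, for an absolute constant $c>0$.

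## 6 Proof Overview of Hardness Results

The construction combines the waiting state of Domingues et al. (2021) with the hypercube actions used for linear models (Zhou et al., 2021). Each episode contains one relevant decision. It occurs at a random step and in one of about $d/m$ states. The action has $m$ bits, each of which shifts the probability of a reward of order $H$ by an unknown amount.

There are about $dH$ unknown parameters, and no policy changes how often each is tested. The optimal policy is a product over bits, so (1) separates into one-dimensional estimation problems.

For Theorem 5.1 we apply Assouad's method. For Theorem 5.2 we follow Ji et al. (2026) in using one continuous prior for all episodes, so that the bounds can be summed over time. The van Trees inequality then gives a loss of order $\eta dH^3/t$ in episode $t$, for large $t$. Details are in Appendix B.

## 7 Conclusion and Future Work

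The fast rate of KL-regularized RL in linear MDPs is $\tilde\Theta(\eta dH^3)$, and for convex value-closed classes the regret needs no metric entropy.

Several questions remain. Our guarantee is in expectation, and we have not optimized its constants or logarithms. In the low-regularization regime, our bounds differ by $\sqrt H$. We also do not know whether value closedness can be weakened to Bellman completeness.

## Appendix A: Missing Proofs in Sections 3 and 4

### A.1 Proof of Lemma 3.3

(a) Let $\Pi$ be the orthogonal projection onto the column space of the matrix with rows $\phi(x_i)^\top$. Then
$$
(1-\Pi_{ii})\phi(x_i)=\sum_{j\ne i}\Pi_{ij}\phi(x_j).
$$
If $\Pi_{ii}\le1/2$, the weights $\Pi_{ij}/(1-\Pi_{ii})$ have no bias, and their squared norm is $\Pi_{ii}/(1-\Pi_{ii})\le2\Pi_{ii}$. Otherwise $u\le1\le2\Pi_{ii}$. Sum over $i$ and use $\operatorname{tr}\Pi\le d$.

(b) The class $\mathcal F-\mathcal F$ is convex and symmetric, and it contains $\mathcal F$. Apply Sion's minimax theorem to the closure of its restriction to the finitely many points involved:
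$$
u(x\mid X)\le\sup_{g\in\mathcal F-\mathcal F}\ \inf_w\Big\{g(x)-\sum_iw_ig(x_i)+\|w\|_2^2\Big\}=\sup_{g\in\mathcal F-\mathcal F}\Big\{g(x)-\frac14\sum_ig(x_i)^2\Big\}.
$$
With $z=T^{-1}+\sum_ig(x_i)^2$, we have $g(x)\le g(x)^2/z+z/4$. Hence $u(x_t\mid x_1,\dots,x_{t-1})$ is at most the $t$th summand in $d_E$ plus $1/(4T)$. Adding points to a list cannot increase $u$, so summing over $t$ proves the claim. ∎

### A.2 Proof of Proposition 4.4

Fix an admissible $\pi$. Then $|\rho_h|\le3M$, and $\rho_h(s,\cdot)$ takes values in an interval of length $3M$. Put $\zeta=e^{-M/8}\le1/T$. We write $\mathbb E$ for expectation over the batch, and $\mathbb E^\pi$ for expectation over an independent trajectory of the uncapped policy with the batch held fixed.

Define
$$
W_h(s)=\mathbb E^\pi[Y_h\mid s_h=s],\qquad \beta_h(s)=\mathbb E^\pi[Z_h\mid s_h=s],
$$
$$
L_h=\ell_h+P_hW_{h+1},\qquad B_h=P_h\beta_{h+1},\qquad B_h^+=p_h+(1-p_h)B_h,
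$$
$$
y_h=M+W_h-\chi(\beta_h),\qquad q_h=M+L_h-\chi(B_h),\qquad \tilde q_h=M+L_h-\chi(B_h^+)+p_h.
$$
The functions $W_h\in[0,M]$ and $L_h\in[0,M+1]$ are deterministic. The others depend only on the pilot blocks.

On $\mathbb R$, the function $\chi$ is concave. On $[0,1]$ it satisfies $8M-1\le\chi'\le8M$ and $\chi''\le-2/5$.

For a bounded random variable $\xi$, write $\mathsf S[\xi]=-\alpha^{-1}\log\mathbb Ee^{-\alpha\xi}$. We write $\mathsf S_\pi$ when the randomness is an action drawn from $\pi$. Jensen's inequality and $\gamma\le1$ give
$$
\mathsf S_\pi[\rho_h]=-\alpha^{-1}\log\pi_h\big[(\pi_h^{\rm ref}/\pi_h)^\gamma\big]\ge0.\tag{3}
$$

**Step 1: the regressions.**

The cap does not change the targets of an episode that is active at $h$. To see this, couple the capped and uncapped trajectories up to the first state $s_j$ with $C_{1,j}>18M$. If there is such a state, then $j>h$ and $C_{h+1,j}>9M$. On both trajectories $Y_{h+1}=M$, and all terms of $Z_{h+1}$ with index at least $j$ vanish.

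Let $\mathcal G_h$ be generated by the pilot blocks and by the main episodes up to and including $x_h$. Given $\mathcal G_h$, the targets $(\tilde\ell_h+Y_{h+1},Z_{h+1})$ of the active main episodes are independent, with means $(L_h(x_h),B_h(x_h))$. The same holds for the first target in block 1, given that block's episodes up to $x_h$.

By Assumption 3.1, $B_h\in\mathcal F$. Also, $L_h$ is a linear combination of members of $\mathcal F$ whose absolute coefficients sum to at most $M+2$. A regression with leverage $u$ therefore has bias at most $u$ for $B_h$, bias at most $(M+2)u$ for $L_h$, and $\|w\|_2^2\le u$. Since the two terms in (2) sum to $u\le1$,
$$
\mathbb E\,(L_h^0-L_h)^2(x)\le(M+2)^2\,\mathbb E\,u_h^1(x).\tag{4}
$$

Let $\mathcal E_h(x)\in\mathcal G_h$ be the event
$$
\min_{b>M}u_h^b(x)\le\bar u_h(x)\qquad\text{and}\qquad\alpha(L_h^0-L_h)^2(x)\le M^2\bar u_h(x).
$$
The $2M$ leverages are i.i.d., so the first condition fails with probability at most $\binom{2M}{M}^{-1}\le2^{-M}$. By Hoeffding's inequality, with probability at least $1-2e^{-2M}$,
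$$
|L_h^0-L_h|(x)\le\big(M+2+(M+1)\sqrt M\big)\sqrt{u_h^1(x)},
$$
which implies the second. Hence
$$
\mathbb P\big(\mathcal E_h(x)^c\big)\le3\cdot2^{-M}.\tag{5}
$$

**Lemma A.1.** *On $\mathcal E_h(x)$,*
$$
\mathbb E[f_h(x)\mid\mathcal G_h]\le\psi(q_h(x)),\qquad \mathbb E[e^{-\alpha f_h(x)}\mid\mathcal G_h]\le e^{-\alpha\psi(\tilde q_h(x))}+3e^{-M}.
$$

*Proof.* Condition on $\mathcal G_h$ and drop $(h,x)$. Put $\hat q=M+\hat L-\chi(\hat B)$.

If $p=1$, then $f=0$ and the first claim holds. Suppose $p<1$. The leverage $u$ of the selected block then satisfies $16M^2u\le p$. For $|c|\le8M+1$ and $|t|\le1$, Hoeffding's lemma gives
$$
\log\mathbb E\,e^{t[\hat L-L-c(\hat B-B)]}\le|t|(9M+3)u+\tfrac18t^2(9M+2)^2u\le|t|\,p.\tag{6}
$$
Since $e^{-\chi(z)}=\frac12\big(e^{-(8M-1)z}+e^{-(8M+1)z}\big)$, it follows that $\mathbb Ee^{\hat q}\le e^{q+p}$. Therefore
$$
\mathbb E\big[1+(1-p)e^{\hat q}\big]\le1+e^q.
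$$
Jensen's inequality proves the first claim. As $q\le2M+1$, Markov's inequality also shows that the truncation at $3M$ acts with probability at most $3e^{-M}$.

For the second claim, suppose first that $B^+>1/2$. Then $\tilde q\le-M$, so $\psi(\tilde q)\le e^{-M}$, and $f\ge0$ suffices.

Otherwise $p,B\le1/2$. Then $1-p\ge e^{-2p}$, so the untruncated critic is at least $\psi(\hat q-2p)$. Concavity of $\chi$ gives
$$
\hat q\ge q+(\hat L-L)-\chi'(B)(\hat B-B).
$$
By (6) with $t=-\alpha$, we get $\mathsf S[\hat q]\ge q-p$. Lemma C.1(b) with $\rho=0$ yields $\mathsf S[\psi(\hat q-2p)]\ge\psi(q-3p)$. Finally,
$$
q-\tilde q\ge(8M-1)\,p(1-B)-p\ge3p .
$$
Adding the probability of truncation completes the proof. ∎

**Step 2: Bellman inequalities.**

**Lemma A.2.** *For every realization of the pilot blocks,*
$$
\psi(q_h)\le\ell_h+P_h\psi(y_{h+1}),
$$
$$
\mathsf S_\pi[\rho_h+\tilde q_h]\ge y_h+\tfrac12\pi p_h-3\alpha\,\mathrm{Var}_\pi(\rho_h+L_h).
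$$

*Proof.* Concavity of $\chi$ gives $q_h\le\ell_h+P_hy_{h+1}$. The first inequality follows because $\ell_h\ge0$ and $\psi$ is increasing, convex and $1$-Lipschitz.

For the second, consider a trajectory from $s_h=s$. Put $\kappa=\kappa_h(s)$ and
$$
G=\tilde\ell_h+\sum_{j>h}(\kappa_j+\tilde\ell_j),\qquad \iota=\min\{M,G+\kappa\}-\min\{M,G\}\in[0,\kappa].
$$
Then $Y_h\le\iota+\tilde\ell_h+Y_{h+1}$.

For $j\ge h$ we have $C_{h+1,j}\le G$, where $C_{h+1,h}=0$. The interval $[C_{h+1,j},C_{h+1,j}+\kappa]$ therefore has length at least $\iota$ inside $[0,M]$, where $\omega$ is constant. It follows that $\omega(C_{h,j})\ge\omega(C_{h+1,j})-(\kappa-\iota)/(8M)$. The coefficients of $\omega$ in $Z_h$ sum to at most one, so
$$
Z_h\ge p_h+(1-p_h)Z_{h+1}-\frac{\kappa-\iota}{8M}.
$$
Take expectations of the bounds on $Y_h$ and $Z_h$. Since $\chi$ is increasing and $8M$-Lipschitz on $[0,1]$, the terms in $\iota$ cancel, and
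$$
y_h\le\kappa_h+M+\pi L_h-\chi(\pi B_h^+).
$$
Strong concavity of $\chi$ now gives
$$
\pi(\rho_h+\tilde q_h)\ge y_h+\tfrac15\mathrm{Var}_\pi B_h^++\pi p_h .
$$
We also have
$$
\mathrm{Var}_\pi(\rho_h+\tilde q_h)\le3\,\mathrm{Var}_\pi(\rho_h+L_h)+192M^2\,\mathrm{Var}_\pi B_h^++3\pi p_h .
$$
At each state, the range of $\rho_h+\tilde q_h$ has length at most $13M\le1/\alpha$. Apply Lemma C.1(a), and use $192\alpha M^2\le1/5$ and $3\alpha\le1/2$. ∎

**Step 3: decrease of the potential.**

Let $v_h=\mathsf S_\pi[\rho_h+f_h]$, and let $\mathrm{bad}_h(s)=\sum_a\pi_h(a\mid s)\mathbf 1\{\mathcal E_h(s,a)^c\}$.

The quantity $6\alpha\big(\rho_h+L_h-\pi(\rho_h+L_h^0)\big)^2$ is always at most $6\alpha(4M+1)^2\le1$. On $\mathcal E_h(s,a)$ it is also at most $12\alpha g_h^2+12M^2\bar u_h$, and hence at most $p_h$. A variance is at most the second moment about any center, so
$$
6\alpha\,\mathrm{Var}_\pi(\rho_h+L_h)\le\pi p_h+\mathrm{bad}_h .
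$$
Lemma A.2, (3) and Lemma C.1(b) then give
$$
\mathsf S_\pi[\rho_h+\psi(\tilde q_h)]\ge\psi(y_h)-\mathrm{bad}_h .
$$

By Jensen's inequality, Lemma A.1 and $f_h\ge0$,
$$
\begin{aligned}
\mathbb E[v_h\mid\mathcal G_h]&\ge-\alpha^{-1}\log\pi\Big[e^{-\alpha\rho_h}\Big(e^{-\alpha\psi(\tilde q_h)}+3e^{-M}+\mathbf 1\{\mathcal E_h^c\}\Big)\Big]\\
&\ge\mathsf S_\pi[\rho_h+\psi(\tilde q_h)]-e^2\alpha^{-1}\big(3e^{-M}+\mathrm{bad}_h\big).
\end{aligned}
$$
The last line uses $\alpha(|\rho_h|+\psi(\tilde q_h))\le1$. Now use (5) and $2^{-M}/\alpha\lesssim\zeta$. Together with the first claims of Lemmas A.1 and A.2, this gives, at every fixed state and action,
$$
\mathbb Ev_h\ge\mathbb E\psi(y_h)-O(\zeta),\qquad \mathbb Ef_h\le\ell_h+P_h\mathbb E\psi(y_{h+1})+O(\zeta).
$$

The update satisfies $\log(\pi_h^+/\pi_h)=\alpha(v_h-\rho_h-f_h)$. Sum this along an independent trajectory of $\pi^*$. The terms $\psi(y_h)$ telescope, and $y_{H+1}=M$, so
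$$
\frac{D(\pi)-\mathbb ED(\pi^+)}\alpha\ge\mathbb E\,\mu\psi(y_1)-\psi(M)-\mathbb E^{\pi^*}\sum_h(\ell_h+\rho_h)-O(H\zeta).
$$
The last expectation equals $\mu V_1^*-D(\pi)/\lambda$. Moreover, $\psi(y_1)\ge M+W_1-8M\beta_1$ and $\psi(M)\le M+\zeta$. With $U_h=W_h-V_h^*$, we obtain
$$
\frac{(1-\gamma)D(\pi)-\mathbb ED(\pi^+)}\alpha\ge\mu U_1-8M\,\mathbb E\,\mu\beta_1-O(H\zeta).\tag{7}
$$

**Step 4: the truncated loss controls the regret.**

Put $\delta_h=\lambda^{-1}\log(\pi_h/\pi_h^*)=\rho_h+Q_h^*-V_h^*$ and $\Delta_h=\pi\delta_h\ge0$. Then
$$
\kappa_h(s)+\pi\ell_h(s)=\Delta_h(s)+V_h^*(s)-\mathbb E^\pi[V_{h+1}^*(s_{h+1})\mid s_h=s].\tag{8}
$$
Let $\tau$ be the first $h$ with $C_{1,h}>M-1$, and let $\sigma\ge\tau$ be the first $h$ with $C_{1,h}>9M$. Each equals $H+1$ if there is no such step. Whether they equal $h$ is determined before $a_h$ is drawn. Define
$$
\Gamma_1=\mathbb E^\pi\sum_{h<\tau}\Delta_h(s_h),\qquad\Gamma_2=\mathbb P^\pi(\tau\le H),\qquad\Gamma=\Gamma_1+\Gamma_2 .
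$$

**Lemma A.3.** *The following statements hold.*

*(a) $\mu U_1\ge\Gamma/2-4\zeta$, and $U_h\ge-4\zeta$ everywhere.*

*(b) $J(\pi^*)-J(\pi^\circ)\le19MH\,\Gamma$.*

*(c) $\mathbb E^\pi\sum_{h<\sigma}\mathrm{Var}_\pi(\rho_h+L_h)(s_h)\le125M^2\Gamma+32\zeta^2$.*

*Proof.* (a) Let $z=V_h^*(s_h)-\mathbb E^\pi[V_{h+1}^*\mid s_h]$. By (8), $\kappa_h\le\Delta_h+z$. Treating $z\ge0$ and $z<0$ separately gives
$$
\kappa_h/2-\Delta_h\le\frac z{1+V_h^*(s_h)} .
$$
Since $e^t(1-t)\le1$, the process
$$
\big(1+V_h^*(s_h)\big)\exp\sum_{j<h}(\kappa_j/2-\Delta_j)
$$
is a supermartingale with initial value at most $2$. If $C_{1,\tau-1}>M/2$, then either $\sum_{h<\tau}\Delta_h\ge M/8$ or the exponent at time $\tau$ is at least $M/8$. Optional stopping and Markov's inequality give
$$
\mathbb P^\pi(C_{1,\tau-1}>M/2)\le8\Gamma_1/M+2\zeta .
$$

Let $\Xi=\sum_{h<\tau}(\kappa_h+\tilde\ell_h)+V_\tau^*(s_\tau)$. By (8), $\mathbb E^\pi\Xi=\mu V_1^*+\Gamma_1$. Also $0\le\Xi\le C_{1,\tau-1}+1\le M$. If $\tau=H+1$, then $Y_1=\Xi$. Otherwise $Y_1\ge M-1$. In both cases,
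$$
Y_1-\Xi\ge\mathbf 1\{\tau\le H\}-2\cdot\mathbf 1\{C_{1,\tau-1}>M/2\}.
$$
Thus $\mu U_1\ge\Gamma-16\Gamma_1/M-4\zeta\ge\Gamma/2-4\zeta$. Starting the same argument from any $(h,s)$ gives $U_h(s)\ge-4\zeta$.

(b) Couple $\pi^\circ$ with $\pi$ until the cap acts. The normalized cost of $\pi^\circ$ is $\sum_h(\tilde\ell_h+\kappa_h\mathbf 1\{C_{1,h}\le18M\})$. It never exceeds $18M+1$, and it equals $\Xi$ when $\tau=H+1$. Its mean therefore exceeds $\mu V_1^*$ by at most $\Gamma_1+(18M+1)\Gamma_2$. Multiply by $H$.

(c) Summing (8) over $\tau\le h<\sigma$ gives
$$
\mathbb E^\pi\sum_{h<\sigma}\Delta_h\le\Gamma_1+(9M+1)\Gamma_2\le10M\Gamma.\tag{9}
$$
Since $\rho_h+L_h=\delta_h+V_h^*+P_hU_{h+1}$,
$$
\mathrm{Var}_\pi(\rho_h+L_h)\le2\pi\delta_h^2+2\,\mathrm{Var}_\pi(P_hU_{h+1}).
$$
For the first term, apply $t+e^{-t}-1\ge t^2/(2+|t|)$ with $t=\lambda\delta_h$. We have $\pi e^{-\lambda\delta_h}=1$, $|\delta_h|\le3M+1$ and $\lambda\ge1$. Hence $\pi\delta_h^2\le4M\Delta_h$.

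For the second term, put $\bar U_h=U_h+4\zeta\in[0,M+1]$. The inequality $W_h\le\kappa_h+\pi L_h$ and (8) give $\bar U_h\le\Delta_h+\mathbb E^\pi[\bar U_{h+1}\mid s_h]$. Therefore
$$
\mathrm{Var}_\pi(P_hU_{h+1})\le\mathrm{Var}(\bar U_{h+1}\mid s_h)\le\mathbb E^\pi[\bar U_{h+1}^2\mid s_h]-\bar U_h^2+2(M+1)\Delta_h .
$$
Sum over $h<\sigma$. The squares telescope, and $\mathbb E^\pi\bar U_\sigma^2\le(M+1)^2\Gamma_2+16\zeta^2$. By (9), the sum in (c) is at most
$$
(12M+4)\cdot10M\Gamma+2(M+1)^2\Gamma+32\zeta^2\le125M^2\Gamma+32\zeta^2.\qquad∎
$$

**Step 5: the cost of termination.**

Adjoin an independent trajectory of $\pi$ to block $b$. Whether a trajectory is active at $h$, and its pair $x_h$ if so, have the same law under $\pi$ and $\pi^\circ$. These data are thus exchangeable across the $n+1$ trajectories, and Definition 3.2 gives
$$
\mathbb E\,\mathbb E^\pi\big[\mathbf 1\{h<\sigma\}\,u_h^b(x_h)\big]\le\frac{d_{\mathcal F}}{n+1}.\tag{10}
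$$
We have $Z_1\le\sum_{h<\sigma}p_h(x_h)$ and $\bar u_h\le\sum_{b\le M}u_h^b$. In addition,
$$
\pi g_h^2\le2\,\mathrm{Var}_\pi(\rho_h+L_h)+2\pi(L_h^0-L_h)^2 .
$$
By (4), (10) and Lemma A.3(c),
$$
8M\,\mathbb E\,\mu\beta_1\le24000\,\alpha M^3\,\Gamma+O\Big(\frac{M^4Hd_{\mathcal F}}n+\zeta\Big).
$$
The coefficient of $\Gamma$ is less than $1/4$, and $\zeta\le d_{\mathcal F}/n$. Substituting this bound and Lemma A.3(a) into (7) gives
$$
\frac\Gamma4\le\frac{(1-\gamma)D(\pi)-\mathbb ED(\pi^+)}\alpha+O\Big(\frac{M^4Hd_{\mathcal F}}n\Big).
$$
Lemma A.3(b) now proves Proposition 4.4. ∎

### A.3 Proof of Theorem 4.1

Let $\pi^k$ be the Markov policy of batch $k$. The initial policy is admissible, because $\min\{1/\pi^{\rm ref}_h,e^\lambda\}\in[1,e^\lambda]$. An update replaces $\bar f$ by $(1-\gamma)\bar f+\gamma f$, so every $\pi^k$ is admissible.

We have $\pi_h^*\le\min\{1,e^\lambda\pi_h^{\rm ref}\}$, and the right side sums over actions to at most $\min\{A,e^\lambda\}$. Hence $D(\pi^1)\le H\min\{\log A,\lambda\}$.

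Let $N_{\rm b}$ be the number of batches started, which is deterministic. We may complete the last batch, since this only increases the regret. Apply Proposition 4.4 conditionally on the earlier batches, multiply by $2M\nu_k$, and take expectations. Both schedules satisfy $(1-\gamma)\nu_{k+1}\le\nu_k$, so
$$
\sum_{k\le N_{\rm b}}\nu_k\big[(1-\gamma)\mathbb ED(\pi^k)-\mathbb ED(\pi^{k+1})\big]\le\nu_1D(\pi^1).
$$
As $\nu_k/2\le\lfloor\nu_k\rfloor\le\nu_k$, we conclude that
$$
\mathbb E\,\mathrm{Regret}(T)\lesssim M^5H^2\nu_1\min\{\log A,\lambda\}+M^6H^2d_{\mathcal F}N_{\rm b}.\tag{11}
$$

For the growing schedule, $\nu_1=1$ and $N_{\rm b}\le2+\log T/\log(1+\gamma)\lesssim\lambda M^4$. This proves the first bound.

For the constant schedule, suppose that $\bar d\le T$ and $\log A\le T$. Then $\nu_1$ is within a constant factor of $\sqrt{\bar dT/\log A}$, and $N_{\rm b}\le1+T/(M\nu_1)$. So (11) proves the second bound. In the remaining cases it holds because each episode has regret at most $(18M+1)H$. ∎

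## Appendix B: Missing Proofs in Section 5

### B.1 The instances

Put $H_0=\lfloor H/3\rfloor$ and $S=\lfloor(d-4)/m\rfloor$. Then $H_0\ge H/5$ and $d/4\le Sm\le d-4$. The actions are $\{\pm1\}^m$. The states are *wait*, *good*, *bad*, and $S$ decision states.

An episode starts in a uniformly random decision state with probability $1/H_0$, and in *wait* otherwise. From *wait* at step $h<H_0$, it moves to a uniformly random decision state with probability $1/(H_0-h)$ and otherwise stays, whatever the action. The step and state of the decision thus form a uniform *context* $c\in[H_0]\times[S]$.

In context $c$, action $a$ leads to *good* with probability $\frac12+\langle\theta_c,a\rangle$, and to *bad* otherwise. Here $\theta_c\in[-\varepsilon,\varepsilon]^m$ with $m\varepsilon\le1/4$. The states *good* and *bad* are absorbing, and all unspecified transitions lead to *bad*. The reward is $1$ in *good* during the last $H_0$ steps, and $0$ otherwise.

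Give *wait*, *good* and *bad* the features $e_1,e_2,e_3$. Give decision state $i$ and action $a$ the feature $e_4$ plus a copy of $a$ in the $i$th further block of $m$ coordinates. Rewards and transitions are then linear, in dimension $Sm+4\le d$.

In context $c$, the bits of the optimal action are independent with means $\tanh(\eta H_0\theta_{c,j})$. For any policy $\pi$, let $\pi_{c,j}$ be the law of bit $j$ given context $c$. The KL divergence is convex, and the divergence from a product law is at least the sum of the marginal divergences. So (1) gives
$$
J(\pi^*)-J(\pi)\ge\frac1{\eta H_0S}\sum_{c,j}\mathrm{KL}(\pi_{c,j}\,\|\,\pi^*_{c,j}).\tag{12}
$$

### B.2 Proof of Theorem 5.1

Let $\varepsilon=\frac14\sqrt{H_0S/T}$. The condition $T\ge mdH$ gives $m\varepsilon\le1/4$. Draw the coordinates of $\theta$ independently and uniformly from $\{\pm\varepsilon\}$.

Consider two instances that differ only in coordinate $(c,j)$. Context $c$ occurs $T/(H_0S)$ times in expectation. By the chain rule, the divergence between the two laws of the data is at most
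$$
\frac T{H_0S}\cdot\frac{16}3(2\varepsilon)^2=\frac43 .
$$
The Bretagnolle–Huber inequality (Lattimore and Szepesvári, 2020, Theorem 14.2) shows that their overlap $1-\mathrm{TV}$ is at least $\frac12e^{-4/3}$.

For any law on $\{\pm1\}$, the sum of its divergences from the two optimal marginals is at least $2\log\cosh(\eta H_0\varepsilon)$. Averaging (12) over such pairs, the Bayes regret of each episode is at least a constant times $(m/\eta)\log\cosh(\eta H_0\varepsilon)$. The condition on $\eta$ gives $\eta H_0\varepsilon\gtrsim1$, so this is $\gtrsim mH_0\varepsilon$. Summing over episodes gives $\Omega(\sqrt{mdH^3T})$. ∎

### B.3 Proof of Theorem 5.2

Let $\varepsilon=1/(4\eta H)$, so that $m\varepsilon\le1/4$. Draw the coordinates of $\theta$ independently from the prior of Lemma C.2. Let $\pi$ be any policy computed from $t$ episodes, and let $\bar a_{c,j}$ be the mean of $\pi_{c,j}$. The dynamics before the decision do not depend on $\theta$, so $\bar a_{c,j}$ is a statistic. Pinsker's inequality gives
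$$
\mathrm{KL}(\pi_{c,j}\,\|\,\pi^*_{c,j})\ge\tfrac12\big(\bar a_{c,j}-\tanh(\eta H_0\theta_{c,j})\big)^2 .
$$

Condition on the other coordinates and on the algorithm's random seed. The score for $\theta_{c,j}$ is a sum of martingale differences, one for each episode. An episode contributes only if its context is $c$, and its conditional variance is then at most $16/3$. The Fisher information is thus at most $16t/(3H_0S)$.

On $[-\varepsilon,\varepsilon]$, the derivative of $z\mapsto\tanh(\eta H_0z)$ is at least $\eta H_0/2$. Lemma C.2 and (12) yield
$$
\mathbb E\big[J(\pi^*)-J(\pi)\big]\ge\frac m{2\eta}\cdot\frac{(\eta H_0/2)^2}{16t/(3H_0S)+160\eta^2H^2}\gtrsim\frac{\eta dH^3}{t+\eta^2dH^3/m}.\tag{13}
$$
The prior does not depend on $t$. Summing over $t=0,\dots,T-1$ proves the theorem. ∎

## Appendix C: Auxiliary Lemmas

**Lemma C.1.** *Let $\xi$ and $\rho$ be bounded random variables.*

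*(a) If $\xi$ takes values in an interval of length $1/\alpha$, then $\mathsf S[\xi]\ge\mathbb E\xi-\alpha\,\mathrm{Var}\,\xi$.*

*(b) If $\mathsf S[\rho]\ge0$, then $\mathsf S[\rho+\psi(\xi)]\ge\psi(\mathsf S[\rho+\xi])$.*

*Proof.* (a) Apply $e^{-z}\le1-z+z^2$, valid for $|z|\le1$, to $z=\alpha(\xi-\mathbb E\xi)$.

(b) Put $y=\mathsf S[\rho+\xi]$ and $t=\psi'(y)\in(0,1)$. By convexity of $\psi$,
$$
\rho+\psi(\xi)\ge\psi(y)-ty+t(\rho+\xi)+(1-t)\rho .
$$
The map $\mathsf S$ is monotone, commutes with adding constants, and is concave by Hölder's inequality. Applying it to both sides proves the claim. ∎

**Lemma C.2 (van Trees inequality; Gill and Levit, 1995).** *Let $(P_\theta)_{|\theta|\le\varepsilon}$ be distributions with a common finite support, continuously differentiable in $\theta$, with Fisher information at most $I$. Let $\theta$ have density $\frac{15}{16\varepsilon}(1-\theta^2/\varepsilon^2)^2$ on $[-\varepsilon,\varepsilon]$, whose Fisher information is $10/\varepsilon^2$. For every continuously differentiable $\varphi$ and every estimator $\hat\varphi$,*
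$$
\mathbb E\big(\hat\varphi-\varphi(\theta)\big)^2\ge\frac{(\mathbb E\varphi'(\theta))^2}{I+10/\varepsilon^2}.
$$
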